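\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm E}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\D}{\mathbb D}

\title{Pseudo-observation-based regression for Mann-Whitney effects without a time horizon:\\ limit theorems under a sharp tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobler, Schenk and Schmid (2026) fit a regression model for the conditional Mann-Whitney effect with two-sample jackknife pseudo-observations. For censored data, their limit theorem assumes that the estimating function is asymptotically normal and leaves its covariance unspecified. We remove this assumption. We allow arbitrary ties, unbounded covariates, model misspecification, unbalanced samples and an infinite time horizon. The estimator is consistent, with an explicit rate, however heavy the censoring is, provided that follow-up covers the event times. Under one integrability condition on the tails, it is asymptotically normal with an explicit covariance matrix, and the group-wise bootstrap is valid. For the identity link, bounded covariates, and comparable hazards and sample sizes, this condition is also necessary for root-$n$ consistency. For two equal exponential distributions with exponential censoring, the threshold is a censoring proportion of $75\%$. Above it, the estimator attains the minimax rate.
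\end{abstract}

\section{Introduction}

When two groups are compared with respect to a time-to-event outcome, the Mann-Whitney effect $P(T_1>T_2)$ expresses the difference on the probability scale and requires no model for the hazards. Dobler, Schenk and Schmid (2026), henceforth DSS, let this probability depend on the covariates of both individuals. They compute a jackknife pseudo-observation for each pair of individuals from the two Kaplan-Meier estimators and insert it into a generalized estimating equation.

\medskip
\noindent\emph{Motivation of the present analysis.}
Theorem~1 of DSS gives existence, consistency and asymptotic normality of the resulting estimator. Its hypotheses include laws of large numbers and a central limit theorem for sums of pseudo-observations. DSS verify them for uncensored data and leave the censored case open. They do not determine the covariance matrix under censoring, and they study their bootstrap by simulation only. These simulations use the unrestricted Mann-Whitney effect, for which the inverse censoring weights are unbounded. It is then unclear whether the hypotheses are true at all. We will see that they can fail.

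\medskip
\noindent\emph{Related work.}
Large-sample theory for one-sample pseudo-observations is due to Graw et al.\ (2009), Jacobsen and Martinussen (2016) and Overgaard et al.\ (2017); see Mack et al.\ (2025) for the bootstrap. Closest to our covariance formula is Overgaard (2025), who expresses the one-sample influence function through a censoring martingale. For censored pairwise comparisons, Fang et al.\ (2026) and Huang et al.\ (2026) obtain asymptotically normal regression estimators by weighting and augmentation. All these results concern a fixed horizon up to which the censoring survival function is bounded away from zero.

Results without such a horizon are known for the Kaplan-Meier process and its bootstrap (Gill, 1983; Ying, 1989; Dobler, 2019), for Kaplan-Meier integrals (Stute, 1996; Akritas, 2000), and for Kaplan-Meier $U$-statistics (Fern\'andez and Rivera, 2020). The unconditional Mann-Whitney effect under censoring was studied by Efron (1967) and Dobler and Pauly (2018). Stute and Wang (1994) computed the plain average of the pseudo-observations of a Kaplan-Meier integral. In that average the leave-one-out corrections almost cancel, but they no longer do so once they are multiplied by covariates. We know of no earlier central limit theorem for regression on Kaplan-Meier pseudo-observations with unbounded inverse censoring weights, even for one sample.

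\medskip
\noindent\emph{Objective and structure of this paper.}
We prove the conclusions of Theorem~1 of DSS under conditions on the underlying distributions, with or without a horizon. We add the covariance matrix, a rate under heavy censoring, the validity of the bootstrap, and a converse. The method is to apply the censorings one at a time, as in Efron's (1967) redistribution to the right, and to track all leave-one-out estimators exactly. Conditioning on the complete data, as in Robins and Rotnitzky (1992), then gives martingale bounds that hold up to the last few observations.

Section~\ref{sec:main} states the results. Section~\ref{sec:ex} applies them to an exponential model and to the simulation settings of DSS. Section~\ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Large-sample theory for two-sample pseudo-observations}
\label{sec:main}

\subsection{The model and the fully observable case}

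For $j=1,2$, let $(T_{ji},Z_{ji})$, $i=1,\dots,n_j$, be independent copies of $(T_j,Z_j)$, where $T_j\in[0,\infty)$ and $Z_j\in\mathbb R^{p_j}$. The two samples are independent. We fix $\tau\in(0,\infty]$ and replace each event time by its minimum with $\tau$, so that $T_j\le\tau$ throughout. Put
\[
S_j(t)=P(T_j>t),\qquad Z=(1,Z_1^\top,Z_2^\top)^\top\in\mathbb R^p,\qquad N=\frac{n_1n_2}{n_1+n_2}.
\]
Pairs are scored by $\chi(t_1,t_2)=1\{t_1>t_2\}+\kappa1\{t_1=t_2\}$, where $\kappa=0$, or $\kappa=1/2$ for the tie-corrected effect. The working model is $\E(\chi(T_1,T_2)\mid Z)=\mu(\beta^\top Z)$ for an inverse link function $\mu$. We do not require it to hold. The target $\beta_0$ is a zero of
\[
u(\beta)=\E\big[Z\mu'(\beta^\top Z)\{\chi(T_1,T_2)-\mu(\beta^\top Z)\}\big];
\]
if the model holds, the true parameter is such a zero. Write
\[
A=Z\mu'(\beta_0^\top Z),\qquad \Sigma=-Du(\beta_0),
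\]
\[
f_j(t,z)=\E\big[A\{\chi(T_1,T_2)-\mu(\beta_0^\top Z)\}\,\big|\,T_j=t,\ Z_j=z\big].
\]
Here $f_j$ is defined for every $t\in[0,\tau]$ by integrating over the other group.

Let $Z_{i_1i_2}=(1,Z_{1i_1}^\top,Z_{2i_2}^\top)^\top$. The estimator $\hat\beta$ of DSS solves
\begin{equation}\label{eq:gee}
U(\beta):=\frac1{n_1n_2}\sum_{i_1,i_2}Z_{i_1i_2}\,\mu'(\beta^\top Z_{i_1i_2})\{\tilde\theta_{i_1i_2}-\mu(\beta^\top Z_{i_1i_2})\}=0 .
\end{equation}
Without censoring, $\tilde\theta_{i_1i_2}=\chi(T_{1i_1},T_{2i_2})$. Then $U(\beta_0)$ is a two-sample $U$-statistic with projections $f_1$ and $f_2$.

\begin{example}[Identity link function]
For $\mu(x)=x$ and no censoring, the limiting covariance depends on the projections of the residual kernel $Z(\chi-\beta_0^\top Z)$. Example~1 of DSS uses the kernel $Z\chi$ instead, which omits the fluctuation of the empirical design matrix. The two answers differ. Let $S_1=S_2$ be continuous, and let $Z_1,Z_2$ be standardized scalars independent of the event times. Then the component of $f_1$ belonging to $Z_1$ is $z\{1/2-S_2(t)\}$. The estimated coefficient of $Z_1$ thus has asymptotic variance $1/(12n_1)$, whereas the kernel $Z\chi$ would give $1/(3n_1)$.
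\end{example}

\subsection{The censored case}

We now observe $X_{ji}=T_{ji}\wedge C_{ji}$, $\delta_{ji}=1\{T_{ji}\le C_{ji}\}$ and $Z_{ji}$. The censoring times $C_{ji}$ are independent copies of $C_j\in[0,\infty]$. As in DSS, they are independent of all event times and covariates. Let
\[
G_j(t)=P(C_j\ge t).
\]
Let $\hat F_j$ be the Kaplan-Meier distribution on $[0,\tau]$, with any unassigned mass placed at $\tau$, and let $\hat F_j^{(i)}$ be its version without individual $i$. The pseudo-observations are
\[
\tilde\theta_{i_1i_2}=\iint\chi\,d\tilde F_{1i_1}\,d\tilde F_{2i_2},\qquad \tilde F_{ji}=n_j\hat F_j-(n_j-1)\hat F_j^{(i)} .
\]
For $\kappa=0$, these are the pseudo-observations of $-\int_{[0,\tau)}\hat S_1\,d\hat S_2$ used by DSS. No trimming or other modification is applied.

\begin{assumption}\label{ass}
There is a closed ball $B$ centered at $\beta_0$ such that the following hold.
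\begin{enumerate}
\item[(1.1)] $G_j(T_j)>0$ almost surely, $j=1,2$.
\item[(1.2)] The function $\mu$ is twice continuously differentiable, $\E[|A|^2\{1+\mu(\beta_0^\top Z)^2\}]<\infty$, and
\[
\E\sup_{\beta\in B}\Big\{|Z|^4\mu''(\beta^\top Z)^2+|Z|^2\big(\mu'^2+|\mu\mu''|\big)(\beta^\top Z)\Big\}<\infty .
\]
\item[(1.3)] The matrix $\Sigma$ is nonsingular, and $\beta_0$ is the only zero of $u$ in $B$.
\end{enumerate}
\end{assumption}

Condition (1.1) says that every event time has a chance of being observed. For the identity, logistic and probit links, (1.2) holds if the covariates have fourth moments. If the model is correct, $\mu'>0$ and both $\var(Z_j)$ are nonsingular, then $\Sigma=\E(AA^\top)$ is nonsingular. Given nonsingularity, the rest of (1.3) holds after shrinking $B$.

Let $T_1',T_2'$ be copies of $T_1,T_2$, independent of everything else, and set
\[
T_1^\circ=T_1\wedge T_2\wedge T_2',\qquad T_2^\circ=T_1\wedge T_1'\wedge T_2 .
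\]
Our \emph{tail condition} is
\begin{equation}\label{T}
\E\frac{|A|^2}{G_1(T_1^\circ)}+\E\frac{|A|^2}{G_2(T_2^\circ)}<\infty. \tag{T}
\end{equation}
To describe the rate when it fails, let $x_j=\inf\{x\ge1:n_jP(G_j(T_j)<1/x)\le x\}$ and
\[
r_{n_1n_2}^2=\sum_{j=1}^2\frac1{n_j}\Big(1+\E\big[|A|^2\min\{x_j,1/G_j(T_j^\circ)\}\big]\Big).
\]
Finally, on $\{t:S_j(t)>0\}$, let $\nu_j$ be the measure with $\nu_j[0,t)=1/G_j(t)-1$, and let $\bar f_j(t,z)=\E[f_j(T_j,z)\mid T_j>t]$. Define
\begin{equation}\label{eq:omega}
\Omega_j=\var f_j(T_j,Z_j)+\int S_j(t)\var\big(f_j(T_j,Z_j)-\bar f_j(t,Z_j)\,\big|\,T_j>t\big)\,\nu_j(dt).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\min(n_1,n_2)\to\infty$.
\begin{enumerate}
\item[(i)] With probability tending to one, \eqref{eq:gee} has exactly one solution $\hat\beta$ in $B$.
\item[(ii)] $\hat\beta-\beta_0=O_p(r_{n_1n_2})$, and $r_{n_1n_2}\to0$.
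\item[(iii)] If \eqref{T} holds and $n_1/(n_1+n_2)\to\lambda\in[0,1]$, then $\Omega_1,\Omega_2$ are finite and
\[
\sqrt N(\hat\beta-\beta_0)\stackrel d\longrightarrow\mathcal N_p(0,\Gamma),\qquad
\Gamma=\Sigma^{-1}\{(1-\lambda)\Omega_1+\lambda\Omega_2\}\Sigma^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $G_1(\tau)G_2(\tau)>0$, then (1.1) holds and \eqref{T} follows from (1.2). This special case answers the question left open by DSS. Condition \eqref{T} is also weaker than the usual condition $\E[1/G_j(T_j)]<\infty$, $j=1,2$, for the Kaplan-Meier processes on the whole line, when $A$ is bounded. Formula \eqref{eq:omega} extends the one-sample, finite-horizon formula in Corollary~1 of Overgaard (2025).
\end{remark}

For the group-wise bootstrap, draw $n_j$ triples with replacement from the observed triples $(X_{ji},\delta_{ji},Z_{ji})$ of each group. Recompute the pseudo-observations, and let $\hat\beta^*$ solve the resulting equation in $B$.

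\begin{theorem}\label{thm:boot}
Under the conditions of Theorem~\ref{thm:main}(iii), $\hat\beta^*$ exists and is unique with probability tending to one. The conditional law of $\sqrt N(\hat\beta^*-\hat\beta)$ given the data converges weakly to $\mathcal N_p(0,\Gamma)$ in probability.
\end{theorem}

For a coefficient with positive limiting variance, the bootstrap quantiles, interquartile range and median absolute deviation therefore converge to their normal counterparts. This justifies the three tests of DSS that are based on these quantities.

\subsection{Necessity of the tail condition}

Let $\phi_1(t)=\E\chi(t,T_2)$, $\phi_2(t)=\E\chi(T_1,t)$ and
\[
\sigma_j^2=\int S_j(t)\var(\phi_j(T_j)\mid T_j>t)\,\nu_j(dt)\in[0,\infty].
\]
These are the contributions of censoring to the asymptotic variance of Efron's (1967) unconditional estimator.

\begin{theorem}\label{thm:conv}
Let $\mu(x)=x$, let Assumption~\ref{ass} hold, and let $n_1,n_2\to\infty$ with $n_1/(n_1+n_2)\to\lambda\in(0,1)$.
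\begin{enumerate}
\item[(i)] If $\sigma_1^2+\sigma_2^2=\infty$, then $\sqrt N|\hat\beta-\beta_0|\to\infty$ in probability.
\item[(ii)] Let $\tau=\infty$ and let the covariates be bounded. Suppose that $S_1,S_2$ are positive on $[0,\infty)$ and have hazard rates whose ratio is bounded away from $0$ and $\infty$ for all large $t$. Then $\hat\beta-\beta_0=O_p(N^{-1/2})$ if and only if \eqref{T} holds.
\end{enumerate}
\end{theorem}

\section{Analysis of exponential and Weibull settings}
\label{sec:ex}

In this section, $\mu(x)=x$, $\tau=\infty$ and $\lambda\in(0,1)$. The calculations are in Appendix~\ref{app:ex}.

\subsection{Exponential event and censoring times}

Let $S_j(t)=e^{-t}$ and $G_j(t)=e^{-\gamma t}$, so that the censoring proportion is $\pi=\gamma/(1+\gamma)$. Let the covariates be bounded, with nonsingular covariance matrices. Then \eqref{T} holds exactly when $\pi<3/4$, and
\[
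r_{n_1n_2}\asymp
\begin{cases}
N^{-1/2},&\pi<3/4,\\
(N^{-1}\log N)^{1/2},&\pi=3/4,\\
N^{-2(1-\pi)},&\pi>3/4.
\end{cases}
\]
By Theorem~\ref{thm:conv}, root-$N$ consistency fails for $\pi\ge3/4$. For $\pi>3/4$, the rate is minimax optimal over the models in which the hazard rate of $T_1$ may be any function with values in $[1,2]$. For comparison, $\E[1/G_j(T_j)]$ is finite only for $\pi<1/2$.

\subsection{The Weibull settings of DSS}

DSS simulate Weibull event times with log-linear scale parameters, normal and binary covariates, and exponential censoring. In their Scenarios i--iii, \eqref{T} holds for every censoring rate, so Theorems~\ref{thm:main}(iii) and~\ref{thm:boot} apply.

In their Scenario iv, the scale parameters of both groups depend on normal covariates, and $\sigma_1^2=\infty$ for every positive censoring rate. There, $\hat\beta$ is consistent but not root-$N$ consistent, and the central limit theorem assumed by DSS is false. This agrees with the slow growth of power that they report for this scenario under heavy censoring. It does not imply that their tests have the wrong level.

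\section{Discussion}
\label{sec:disc}

The estimator of DSS needs neither a time horizon nor a lower bound on the censoring survival functions. For root-$N$ inference, it suffices that the inverse censoring weights, multiplied by $|A|^2$, are integrable at the minimum of three event times.

Several questions remain. We have kept the assumption that censoring is independent of the covariates, and we proved necessity only for the identity link. Theorem~\ref{thm:boot} does not give convergence of bootstrap moments, which the fourth test of DSS, based on the bootstrap standard deviation, would require. Finally, when \eqref{T} fails we obtain a rate but no limit law.

\appendix
\section{Mathematical proofs}

\subsection{A lemma for one sample}

We drop the group index. To cover the bootstrap, let individual $i$ enter the data set $w_i$ times, where the $w_i\in\mathbb N_0$ are deterministic and
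\begin{equation}\label{eq:w}
\sum_iw_i=n,\qquad\sum_iw_i^4\le Kn
\end{equation}
for a fixed $K\ge1$. Individuals with $w_i=0$ are ignored, and $\hat F^{(i)}$ omits one copy of $i$. Put
\[
\tilde Pf=\frac1n\sum_iw_i\int f(t,Z_i)\,\tilde F_i(dt),\qquad Pf=\E f(T,Z),\qquad \D=\tilde P-P .
\]

We first change the time scale so that censoring is standard exponential. Let $d(t)=-\log G(t)$ and $q(s)=\sup\{t:d(t)\le s\}$ for $s\ge0$. Set $q(s)=-1$ for $s<0$. By left-continuity, $d(t)>s$ if and only if $t>q(s)$. We may therefore assume that $C_i=q(V_i)$, with standard exponential variables $V_i$ that are independent of each other and of the complete data. With $D_i=d(T_i)$, which is finite by (1.1), we have $\delta_i=1\{D_i\le V_i\}$. The processes
\[
M_i(s)=1\{V_i\le s,\ V_i<D_i\}-s\wedge V_i\wedge D_i
\]
are orthogonal martingales in the filtration that they generate together with all $(T_l,Z_l)$, the latter being known at time $0$.

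Fix $L\ge64(K+1)$ and define
\[
\bar S(s)=P(D>s),\qquad m(s)=ne^{-s}\bar S(s),\qquad s_n=\inf\{s\ge0:m(s)\le L\}.
\]
Since $\bar S$ is nonincreasing and right-continuous,
\begin{equation}\label{eq:m}
m(s_n)\le L,\qquad m(s)\ge Le^{s_n-s}\quad(0\le s<s_n),\qquad\int_0^{s_n}\frac{ds}{m(s)}\le\frac1L .
\end{equation}
Moreover, $\bar S(s_n)\to0$. Indeed, $s_n$ is nondecreasing, and either $s_n\to\infty$ or $\bar S(s_n)\le Le^{s_n}/n\to0$.

Let $f(t,z)$ take values in a separable Hilbert space. An \emph{envelope} for $f$ is a measurable function $\omega(s,z)\ge0$, nonincreasing in $s\in\mathbb R$, such that
\[
\|f(t,z)-f(\tau,z)\|\le\omega(s,z)\quad\text{whenever }d(t)>s .
\]
Put
\[
b(s)=\E[\omega(s,Z)^2;D>s],\qquad I(x)=\int_{-\infty}^xe^sb(s)\,ds .
\]
For $\bar S(s)>0$, let $\bar f_s(z)=\E[f(T,z)\mid D>s]$ and
\[
h(s,t,z)=f(t,z)-\bar f_s(z)-\E[f(T,Z)-\bar f_s(Z)\mid D>s].
\]
Write $h_i(s)=h(s,T_i,Z_i)$ and
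\[
\psi_i(x)=f(T_i,Z_i)-Pf-\int_0^xe^sh_i(s)\,dM_i(s),\qquad\psi_i=\psi_i(\infty).
\]
Constants $c$ depend only on $K$, and constants $c_L$ only on $K$ and $L$.

\begin{lemma}\label{lem}
There is an event $\cE$, not depending on $f$, with $P(\cE^c)\le cL^{-1/2}$, such that the following hold whenever $\E\|f(\tau,Z)\|^2+I(0)<\infty$.
\begin{enumerate}
\item[(a)] $n\E[1_\cE\|\D f\|^2]\le c_L\{\E\|f(\tau,Z)\|^2+I(s_n)\}$.
\item[(b)] If $I(\infty)<\infty$, then the $\psi_i$ are centered and square integrable, and $\D f=n^{-1}\sum_iw_i\psi_i+o_p(n^{-1/2})$, uniformly over the weights in \eqref{eq:w}.
\item[(c)] $\E[1_\cE\|\tilde F_i\|_{\rm TV}\mid T_i,Z_i]\le c_L\{1+\Lambda(T_i)\}$, where $\Lambda$ is the cumulative hazard function of $T$. Also, $\E\Lambda(T)^2\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\tilde F_i$ has total mass one. For a function of $z$ alone, $\tilde P$ is thus a weighted sample mean and $h=0$, so (a) and (b) are immediate. By linearity, we may assume $f(\tau,\cdot)=0$. Write $f_{li}=f(T_l,Z_i)$ and $w_i^l=w_i-1\{i=l\}$. Almost surely, the $V_i$ are distinct and differ from $s_n$ and from all $D_l$.

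\medskip
\noindent\emph{Step 1: An exact representation.}
Let $R(s)=\{i:D_i\wedge V_i>s\}$ and $Y(s)=\sum_{i\in R(s)}w_i$. Say that $k$ is censored at $s$ if $s=V_k<D_k$. In formulas for a jump, all processes are evaluated just before the jump. Let $v(0)=1$, and let $v$ be multiplied by $Y/(Y-w_k)$ when $k$ is censored.

If $a$ observations are censored at the original time $t$ and $y$ observations exceed $t$, the corresponding factors telescope to $(y+a)/y$. Hence, for an uncensored $l$, $v(D_l)$ is the reciprocal of the Kaplan-Meier estimator of $G(T_l)$. By the weighted form of the Kaplan-Meier estimator (Satten and Datta, 2001), individual $l$ contributes the mass $n^{-1}\delta_lw_lv(D_l)$ to $\hat F$ at $T_l$.

Let $v_i$ be the version of $v$ with one copy of $i$ removed. Then
\[
\tilde Pf=\frac1n\sum_{i,l}w_i\delta_l\{w_lv(D_l)-w_l^iv_i(D_l)\}f_{li},
\]
where terms with weight zero are omitted. Since $w_iw_l^i=w_lw_i^l$, this becomes
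\begin{equation}\label{eq:rep}
\tilde Pf=\frac1n\sum_l\delta_lw_lv(D_l)\{f_{ll}+\xi_l(D_l)\},\qquad
\xi_l(s)=\sum_iw_i^l\Big(1-\frac{v_i(s)}{v(s)}\Big)f_{li}.
\end{equation}

When $k$ is censored, $v_i/v$ is multiplied by
\[
1\quad(i\notin R),\qquad 1-\frac1Y\quad(i=k),\qquad\frac{(Y-1)(Y-w_k)}{Y(Y-1-w_k)}\quad(i\in R\setminus k).
\]
So, as long as $Y\ge2$, the ratio has a common value $\rho$ for all $i\in R$. The product $\rho(Y-1)/Y$ is unchanged at censorings and decreases at events. Therefore $1\le\rho\le Y/(Y-1)$. For $l\in R\setminus k$, the jump of $\xi_l$ is
\begin{equation}\label{eq:xi}
\Delta\xi_l=\frac{\rho w_k}Y\Big(f_{lk}-\sum_{i\in R\setminus k}\frac{w_i^l}{Y-1-w_k}f_{li}\Big).
\end{equation}
The sum is a weighted average, except when $Y-w_k=1$, in which case it is absent.

Now define
\[
\Psi(s)=\frac1n\sum_lw_l1\{V_l>s\wedge D_l\}\,v(s\wedge D_l)\{f_{ll}+\xi_l(s\wedge D_l)\}.
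\]
This process changes only at censorings. It starts at $n^{-1}\sum_lw_lf_{ll}$ and ends at $\Psi(\infty)=\tilde Pf$.

\medskip
\noindent\emph{Step 2: The event $\cE$.}
Let $\sigma$ be the minimum of $s_n$ and the infimum of the times $s\ge0$ at which one of the inequalities
\begin{equation}\label{eq:good}
Y(s)\ge\frac{m(s)}2,\qquad\sum_{i\in R(s)}w_i^2\le(K+1)m(s),\qquad\Big|\frac{e^s}{v(s)}-1\Big|\le L^{-1/4}
\end{equation}
fails. Before $\sigma$, we have $Y\le cm$ and $v\le2e^s$. Also, $w_k^2\le cm$ and $w_k+1\le Y/2$ for all $k\in R$, by the choice of $L$.

The processes $1\{i\in R(s)\}/P(D\wedge V>s)$ are independent mean-one martingales in their natural filtrations. Their variances are at most $n/L$ for $s<s_n$. By Doob's inequality and \eqref{eq:w}, the first two inequalities in \eqref{eq:good} hold on all of $[0,s_n)$ with probability at least $1-5K/L$. Stopped at $\sigma$, the process $e^s/v(s)$ is a martingale with differential $-(e^s/v)\sum_k(w_k/Y)\,dM_k$. Its variance is at most $c/L$ by \eqref{eq:m}. It follows that $P(\sigma<s_n)\le cL^{-1/2}$.

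On the original scale, let $\bar Y(t)=\sum_iw_i1\{X_i\ge t\}$ and $H(t)=P(X\ge t)$. Let $\cE$ be the event that
\[
\sigma=s_n,\qquad Y(s_n)\le L^2,\qquad\bar Y(t)\ge nH(t)/L\ \text{ whenever }\bar Y(t)\ge1 .
\]
The second requirement fails with probability at most $1/L$, by Markov's inequality. The third is automatic where $nH(t)\le L$. Elsewhere, the Doob argument above gives $\bar Y\ge nH/2$ with probability at least $1-4K/L$. Thus $P(\cE^c)\le cL^{-1/2}$. Since $vY$ does not increase while $Y\ge1$, on $\cE$ we have
\begin{equation}\label{eq:v}
v(D_l)\le2L^2e^{D_l\wedge s_n}\quad\text{for every uncensored }l.
\end{equation}

We will repeatedly use the following bound. Suppose that a process $W$ starts at zero and changes only by a predictable jump $J_k$ when $k$ is censored. Then $W=\sum_k\int J_k\,dM_k+\int\sum_{k\in R}J_k\,ds$. The martingale isometry, the Cauchy-Schwarz inequality and \eqref{eq:m} give
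\begin{equation}\label{eq:star}
\E\|W(s\wedge\sigma)\|^2\le2\,\E\int_0^{s\wedge\sigma}\Big\{\sum_{k\in R}\|J_k\|^2+\frac mL\Big\|\sum_{k\in R}J_k\Big\|^2\Big\}du .
\end{equation}

\medskip
\noindent\emph{Step 3: The leave-one-out corrections.}
Fix $l$ and $s\le s_n$. Condition on $(T_l,Z_l)$ and on $l\in R(s)$. The other individuals keep their distribution, and $l$ is not censored on $[0,s]$. Hence \eqref{eq:star} applies to $\xi_l$, with sums over $R\setminus l$.

Let $\omega_i=\omega(s,Z_i)$, so that $\|f_{li}\|\le\omega_i$. At a time $u<s\wedge\sigma$, put
\[
\bar x=\sum_{i\in R}\frac{w_i^lf_{li}}{Y-1},\qquad Q=\sum_{i\in R\setminus l}w_i^2\omega_i^2,\qquad\zeta=\frac Qm+\omega_l^2 .
\]
The Cauchy-Schwarz inequality gives $\|\bar x\|^2\le c\zeta$. With $\rho'=\rho(Y-1)/Y\le1$, the jump \eqref{eq:xi} equals $J_k=\rho'w_k(f_{lk}-\bar x)/(Y-1-w_k)$. Since $\sum_{i\in R}w_i^l(f_{li}-\bar x)=0$,
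\[
\sum_{k\in R\setminus l}J_k=\rho'\Big\{\sum_{k\in R\setminus l}\frac{w_k^2(f_{lk}-\bar x)}{(Y-1)(Y-1-w_k)}-\frac{w_l-1}{Y-1}(f_{ll}-\bar x)\Big\}.
\]
By \eqref{eq:good}, it follows that $\sum_k\|J_k\|^2\le c\zeta/m$ and $\|\sum_kJ_k\|^2\le cw_l^2\zeta/m^2$. The integrand in \eqref{eq:star} is thus at most $cw_l^2\zeta/m$.

As $\omega$ is nonincreasing, $\E Q(u)\le Kne^{-u}b(u)=Km(u)b(u)/\bar S(u)$. By \eqref{eq:m}, the conditional second moment of $\xi_l(s\wedge\sigma)$ is therefore at most
\[
\frac{cw_l^2}L\Big\{\omega_l^2+e^{-s_n}\int_0^s\frac{e^ub(u)}{\bar S(u)}\,du\Big\}.
\]
Multiply by $w_l^21\{l\in R(s)\}$, take expectations and sum over $l$. This gives
\begin{equation}\label{eq:Xi}
\begin{split}
\Xi(s)&:=\E\Big[1\{s\le\sigma\}\sum_{l\in R(s)}w_l^2\|\xi_l(s)\|^2\Big]\\
&\le\frac{cn}Le^{-s}\Big\{b(s)+e^{-s_n}\int_0^se^ub(u)\frac{\bar S(s)}{\bar S(u)}\,du\Big\}.
\end{split}
\end{equation}
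In particular,
\begin{equation}\label{eq:Xiint}
\int_0^{s_n}e^{2s}\,\Xi(s)\,ds\le\frac{cn}LI(s_n).
\end{equation}

\medskip
\noindent\emph{Step 4: Linearization up to $s_n$.}
Let $k$ be censored at $s\le\sigma$, and again write $\omega_i=\omega(s,Z_i)$. In this step, $\langle\cdot\rangle$ denotes the average over $R$ with weights $\alpha_l=w_l/Y$. Put $\varphi_l=f_{ll}+\xi_l$. The definition of $\Psi$ and \eqref{eq:xi} yield
\[
\frac{n\Delta\Psi}{w_kv}=\frac{\langle\varphi\rangle-\varphi_k}{1-\alpha_k}
+\rho\sum_{l\in R\setminus k}\frac{w_l}{Y-w_k}\Big(f_{lk}-\sum_{i\in R\setminus k}\frac{w_i^lf_{li}}{Y-1-w_k}\Big).
\]
The factors $\rho$, $Y/(Y-w_k)$ and $Y/(Y-1-w_k)$ all equal $1+O(\alpha_k)$. Adding the terms with $l=k$ or $i=k$, and replacing $w_i^l$ by $w_i$, changes the second summand by at most $c\alpha_k(\omega_k+\langle\omega\rangle)$. Hence
\begin{equation}\label{eq:jump}
n\Delta\Psi=w_kv\,\{g_k+(\langle\xi\rangle-\xi_k)+\varepsilon_k\},
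\end{equation}
where, with sums over $R$ and $\eta_k=\omega_k+\|\xi_k\|$,
\[
g_k=\sum_l\alpha_lf_{ll}-f_{kk}+\sum_l\alpha_lf_{lk}-\sum_{l,i}\alpha_l\alpha_if_{li},\qquad
\|\varepsilon_k\|\le c\,\frac{w_k}m(\eta_k+\langle\eta\rangle).
\]
The first two terms of \eqref{eq:jump} have no drift, because $\sum_kw_kg_k=\sum_kw_k(\langle\xi\rangle-\xi_k)=0$.

By \eqref{eq:star} and \eqref{eq:Xiint}, the contribution of $\langle\xi\rangle-\xi_k$ to $\Psi(\sigma)$ has second moment at most $cI(s_n)/(nL)$. For the contribution of $\varepsilon_k$, let $Q'=\sum_{k\in R}w_k^2\eta_k^2$. By \eqref{eq:good},
\[
\sum_kw_k^2\|\varepsilon_k\|^2\le cQ'/m,\qquad\Big\|\sum_kw_k\varepsilon_k\Big\|^2\le cQ'/m .
\]
Also, $\E[1\{s\le\sigma\}Q'(s)]\le2Kne^{-s}b(s)+2\Xi(s)$. So \eqref{eq:star} gives the same bound $cI(s_n)/(nL)$.

The contribution of $g_k$ is $n^{-1}\sum_kw_k\int_0^\sigma vg_k\,dM_k$. We compare $g_k$ with $-h_k$. Given $R(s)$, the pairs $(T_l,Z_l)$, $l\in R(s)$, are independent with the law of $(T,Z)$ given $D>s$. Consider the differences
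\begin{gather*}
\sum_l\alpha_lf_{ll}-\E[f(T,Z)\mid D>s],\qquad\sum_l\alpha_lf_{lk}-\bar f_s(Z_k),\\
\sum_i\alpha_i\bar f_s(Z_i)-\E[\bar f_s(Z)\mid D>s].
\end{gather*}
Each has conditional second moment at most $4\sum_l\alpha_l^2\,b(s)/\bar S(s)$. For the second one, condition also on individual $k$: the terms with $l\ne k$ are independent and centered, and the term with $l=k$ has norm at most $2\alpha_k\omega_k$. Jensen's inequality gives the same bound for the $\alpha$-average over $k$ of the second difference. The sum $g_k+h_k$ is a signed sum of these four quantities. Whenever $R(s)$ satisfies the first two inequalities in \eqref{eq:good}, we therefore have
\[
\E\Big[\sum_{k\in R(s)}w_k^2\|g_k+h_k\|^2\,\Big|\,R(s)\Big]\le\frac{c\,b(s)}{\bar S(s)}\le\frac{cn}Le^{-s}b(s).
\]
Furthermore, $\E\sum_{k\in R(s)}w_k^2\|h_k\|^2\le4Kne^{-s}b(s)$, and $|v-e^s|\le2L^{-1/4}e^s$ before $\sigma$. By the isometry, replacing $vg_k$ by $-e^sh_k$ causes an error with second moment at most $cL^{-1/2}I(s_n)/n$. Altogether,
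\begin{equation}\label{eq:lin}
n\,\E\Big[1_\cE\Big\|\Psi(s_n)-Pf-\frac1n\sum_kw_k\psi_k(s_n)\Big\|^2\Big]\le cL^{-1/2}I(s_n).
\end{equation}

\medskip
\noindent\emph{Step 5: The last observations.}
After $s_n$, only the terms of $\Psi$ with $l\in R(s_n)$ change. On $\cE$, their total weight is at most $L^2$. By \eqref{eq:xi}, each $\xi_l$ has at most $L^2$ further jumps, each of norm at most $4\max_{i\in R(s_n)}\omega(s_n,Z_i)$. Together with \eqref{eq:v}, this shows that on $\cE$
\[
\|\Psi(\infty)-\Psi(s_n)\|^2\le c_L\frac{e^{2s_n}}{n^2}\sum_{l\in R(s_n)}\{\omega(s_n,Z_l)^2+\|\xi_l(s_n)\|^2\}.
\]
By \eqref{eq:Xi},
\begin{equation}\label{eq:tail}
n\,\E[1_\cE\|\tilde Pf-\Psi(s_n)\|^2]\le c_L\int_{-\infty}^{s_n}e^u\Big\{b(s_n)+b(u)\frac{\bar S(s_n)}{\bar S(u)}\Big\}du\le2c_LI(s_n).
\end{equation}
The $\psi_k(x)$ are independent and centered, with $\E\|\psi_k(x)\|^2\le4I(x)$. So \eqref{eq:lin} and \eqref{eq:tail} prove (a).

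Now let $I(\infty)<\infty$. Since $\bar S(s_n)\to0$, we have $b(s_n)\to0$. The integral in \eqref{eq:tail} then tends to zero by dominated convergence. So does
\[
\E\|\psi_k-\psi_k(s_n)\|^2\le4\int_{s_n}^\infty e^sb(s)\,ds .
\]
The remainder in (b) does not depend on $L$. Letting first $n\to\infty$ and then $L\to\infty$ proves (b).

\medskip
\noindent\emph{Step 6: Total variation.}
Let $a(t)$ and $a^{(i)}(t)$ be the discrete hazards of $\hat F$ and $\hat F^{(i)}$ at an observed event time $t<\tau$, with $0/0=0$. They agree if $X_i<t$. If $X_i\ge t$ and $\bar Y(t)\ge2$, their difference is $(\delta_i1\{X_i=t\}-a(t))/(\bar Y(t)-1)$. In all cases, including $\bar Y(t)=1$,
\[
|a(t)-a^{(i)}(t)|\le2\big(\delta_i1\{X_i=t\}+a(t)1\{X_i\ge t\}\big)/\bar Y(t).
\]
Generate times with laws $\hat F$ and $\hat F^{(i)}$ by running through the event times in order, with a common uniform variable at each. The two times differ with probability at most $\sum_t\hat S(t-)|a(t)-a^{(i)}(t)|$. By Step~1, $n\hat S(t-)/\bar Y(t)=v(d(t))$ at event times. Thus
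\[
\|\tilde F_i\|_{\rm TV}\le1+n\|\hat F-\hat F^{(i)}\|_{\rm TV}\le1+4\delta_iv(D_i)+4\sum_l\frac{\delta_lw_lv(D_l)1\{T_l\le X_i\}}{\bar Y(T_l)} .
\]
On $\cE$, this is at most
\[
c_L\Big\{1+\delta_ie^{D_i}+\sum_{l\ne i}\frac{w_l\delta_le^{D_l}1\{T_l\le X_i\}}{nH(T_l)}\Big\}.
\]
We have $\E[\delta_le^{D_l}\mid T_l,Z_l]=1$, $P(X_i\ge t\mid T_i,Z_i)=G(t)1\{t\le T_i\}$ and $H(t)=G(t)P(T\ge t)$. This gives the first claim in (c). The second follows from
\[
\E\Lambda(T)^2\le2\iint_{t\le t'}P(T\ge t')\,\Lambda(dt')\Lambda(dt)=2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We restore the group index and allow weights satisfying \eqref{eq:w} in both groups. All bounds below are uniform in the weights. Since $L$ can be taken arbitrarily large, moment bounds on $\cE_1\cap\cE_2$ imply the corresponding bounds in probability.

\medskip
\noindent\emph{Step 1: A product bound.}
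For a function $g(t_1,z_1,t_2,z_2)$,
\begin{equation}\label{eq:dec}
(\tilde P_1\otimes\tilde P_2)g-(P_1\otimes P_2)g=\D_1(P_2g)+\D_2(P_1g)+(\D_1\otimes\D_2)g .
\end{equation}
Let $s^{(j)}$ denote $s_n$ for group $j$, and put $\pi_j=\exp(D_j\wedge s^{(j)})/n_j$. Since $e^{s^{(j)}}\le x_j\le n_j$ and $D_j<\infty$, we have $\pi_j\le1$ and $\pi_j\to0$ almost surely. If $\|f(t,z)\|\le a(z)$, Lemma~\ref{lem}(a) with $\omega=2a$ gives
\begin{equation}\label{eq:one}
\E[1_{\cE_j}\|\D_jf\|^2]\le c_L\E[a(Z_j)^2\pi_j].
\end{equation}

Now let $|g|\le a(z_1,z_2)$ with $\E a(Z_1,Z_2)^2<\infty$. Regard $f(t_1,z_1)=1_{\cE_2}\D_2g(t_1,z_1,\cdot)$ as an element of the Hilbert space of square-integrable functions of the second sample. By \eqref{eq:one}, its squared norm is at most $c_L\E[a(z_1,Z_2)^2\pi_2]$. Applying \eqref{eq:one} to this $f$ in the first sample yields
\begin{equation}\label{eq:two}
\E[1_{\cE_1\cap\cE_2}|(\D_1\otimes\D_2)g|^2]\le c_L\E[a(Z_1,Z_2)^2\pi_1\pi_2].
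\end{equation}
By \eqref{eq:dec}--\eqref{eq:two} and dominated convergence,
\begin{equation}\label{eq:lln}
(\tilde P_1\otimes\tilde P_2)g\stackrel p\longrightarrow(P_1\otimes P_2)g .
\end{equation}

\medskip
\noindent\emph{Step 2: The linear terms of $U(\beta_0)$.}
For $g=A\{\chi-\mu(\beta_0^\top Z)\}$, equation \eqref{eq:dec} reads
\[
U(\beta_0)=\D_1f_1+\D_2f_2+(\D_1\otimes\D_2)g .
\]
We have $\chi(t,T_2)=\chi(\tau,T_2)$ if $T_2<t$. An envelope for $f_1$ is therefore
\[
\omega_1(s,z)=\E[\,|A|\,1\{T_2>q_1(s)\}\mid Z_1=z].
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:b1}
b_1(s)\le\E[|A|^2;T_1\wedge T_2>q_1(s)]\,S_2(q_1(s))=\E[|A|^2;T_1^\circ>q_1(s)].
\end{equation}
Integration gives $I_1(x)\le\E[|A|^2\min\{e^x,1/G_1(T_1^\circ)\}]$. Since $\chi(T_1,t)=\chi(T_1,\tau)$ if $T_1<t$, the same holds with the groups exchanged. By Lemma~\ref{lem}(a), $\D_jf_j=O_p(r_{n_1n_2})$. Under \eqref{T}, Lemma~\ref{lem}(b) applies to both terms.

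\medskip
\noindent\emph{Step 3: The product term of $U(\beta_0)$.}
The function $A\mu(\beta_0^\top Z)$ depends only on the covariates. Its product term is a weighted degenerate two-sample $U$-statistic, with second moment $O(1/(n_1n_2))$.

For $A\chi$ we use \eqref{eq:two} with $a=|A|$, and write
\[
\pi_1\pi_2=\int_{-\infty}^{s^{(1)}}\!\int_{-\infty}^{s^{(2)}}\frac{e^s}{n_1}\frac{e^{s'}}{n_2}\,1\{T_1>q_1(s),\ T_2>q_2(s')\}\,ds'\,ds .
\]
Consider the region $q_1(s)\le q_2(s')$. There the indicator forces $T_1\wedge T_2>q_1(s)$. Also, the definition of $s^{(2)}$ gives
\[
e^{s'}/n_2\le S_2(q_2(s'))\le S_2(q_1(s)),
\]
which is trivially true for $s'<0$. The inner integral over this region is thus at most $S_2(q_1(s))$, and it is also at most $\pi_2$. The region contributes to $\E[|A|^2\pi_1\pi_2]$ at most
\[
\frac1{n_1}\int_{-\infty}^{s^{(1)}}e^s\,\E\big[|A|^21\{T_1\wedge T_2>q_1(s)\}\min\{S_2(q_1(s)),\pi_2\}\big]\,ds .
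\]
By the identity in \eqref{eq:b1}, this is at most $r_{n_1n_2}^2$. Under \eqref{T}, it is $o(1/n_1)$ by dominated convergence, because $\pi_2\to0$. The other region is symmetric.

We conclude that $U(\beta_0)=O_p(r_{n_1n_2})$. Moreover, $r_{n_1n_2}\to0$ by dominated convergence, since $x_j\le n_j$ and $G_j(T_j^\circ)\ge G_j(T_j)>0$. Under \eqref{T}, with $\psi_{ji}$ formed from $f_j$,
\begin{equation}\label{eq:U}
U(\beta_0)=\sum_{j=1}^2\frac1{n_j}\sum_iw_{ji}\psi_{ji}+o_p(N^{-1/2}).
\end{equation}

\medskip
\noindent\emph{Step 4: The Jacobian.}
We have $DU(\beta)=(\tilde P_1\otimes\tilde P_2)(a_\beta\chi-\tilde a_\beta)$, where
\[
a_\beta=ZZ^\top\mu''(\beta^\top Z),\qquad\tilde a_\beta=ZZ^\top(\mu'^2+\mu\mu'')(\beta^\top Z).
\]
For fixed $\beta$, the first part converges by \eqref{eq:lln}. The second part is an ordinary weighted average of an integrable kernel, and converges by \eqref{eq:lln} and truncation.

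For any $a\ge0$, Lemma~\ref{lem}(c) and $|\tilde\theta_{i_1i_2}|\le\|\tilde F_{1i_1}\|_{\rm TV}\|\tilde F_{2i_2}\|_{\rm TV}$ give
\[
\E\Big[\frac{1_{\cE_1\cap\cE_2}}{n_1n_2}\sum_{i_1,i_2}w_{1i_1}w_{2i_2}\,a(Z_{i_1i_2})\,|\tilde\theta_{i_1i_2}|\Big]\le c_L\{\E a(Z)^2\}^{1/2}.
\]
By (1.2), the moduli of continuity of $\beta\mapsto a_\beta$ and $\beta\mapsto\tilde a_\beta$ on $B$ tend to zero in $L^2$ and $L^1$, respectively. Hence $DU$ is stochastically equicontinuous, and $\sup_B|DU-Du|\to0$ in probability. Integrating from $\beta_0$ gives $\sup_B|U-u|\to0$ in probability.

\medskip
\noindent\emph{Step 5: Conclusion.}
Choose a closed ball $B'\subset B$ around $\beta_0$ on which $I_p+\Sigma^{-1}Du$ has operator norm at most $1/4$. With probability tending to one, $\beta\mapsto\beta+\Sigma^{-1}U(\beta)$ is a contraction of $B'$ into itself. Since $|u|$ is bounded away from zero on $B\setminus B'$, this proves (i). As $B'$ can be arbitrarily small, $\hat\beta$ is consistent. Integrating $DU$ along the segment from $\beta_0$ to $\hat\beta$ gives
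\begin{equation}\label{eq:beta}
\hat\beta-\beta_0=\{\Sigma+o_p(1)\}^{-1}U(\beta_0),
\end{equation}
which proves (ii).

The stochastic integral in $\psi_{ji}$ has mean zero given $(T_{ji},Z_{ji})$. Therefore
\[
\var\psi_{ji}=\var f_j(T_j,Z_j)+\int_0^\infty e^s\,\E[h_{ji}(s)h_{ji}(s)^\top;D_{ji}>s]\,ds .
\]
This equals $\Omega_j$, because $\{D_j>s\}=\{T_j>q_j(s)\}$ and $q_j$ maps $e^s\,ds$ on $[0,\infty)$ to $\nu_j$. Part (iii) now follows from \eqref{eq:U} and \eqref{eq:beta} with unit weights and the central limit theorem. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

The bootstrap corresponds to multinomial weights $W_{ji}$, independent of the data. Since $\E W_{ji}^4\le15$, condition \eqref{eq:w} holds in both groups with probability at least $1-30/K$. The preceding proof is uniform over such weights, and $K$ is arbitrary. Hence existence and uniqueness, \eqref{eq:U} and \eqref{eq:beta} hold for $\hat\beta^*$ under the joint law of data and weights. Subtracting the expansion of $\hat\beta$ gives
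\[
\sqrt N(\hat\beta^*-\hat\beta)=\Sigma^{-1}\sum_{j=1}^2\frac{\sqrt N}{n_j}\sum_i(W_{ji}-1)\psi_{ji}+o_p(1).
\]
For i.i.d.\ square-integrable vectors, the centered and scaled bootstrap mean has, conditionally and almost surely, the same normal limit as the sample mean (Bickel and Freedman, 1981). Apply this in each group, given all $(T_{ji},Z_{ji},V_{ji})$. The remainder is conditionally negligible in probability, by Markov's inequality. Finally, the conditional law of the left-hand side depends only on the observed data. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

\emph{Part (i).} Let $\bar\theta$ and $\bar Z$ be the averages of the $\tilde\theta_{i_1i_2}$ and the $Z_{i_1i_2}$, and let $\theta=\E\chi(T_1,T_2)$. The first components of $U(\hat\beta)=0$ and $u(\beta_0)=0$ give
\[
\bar\theta-\theta=(\hat\beta-\beta_0)^\top\bar Z+O_p(N^{-1/2}).
\]
It suffices to prove $\sqrt N|\bar\theta-\theta|\to\infty$ in probability. The argument uses only $0\le\chi\le1$, so we may assume $\sigma_1^2=\infty$. Symbols without a group index refer to group~1, and all weights equal one. Note that $\bar S(x)>0$ for all $x$, since otherwise $\sigma_1^2<\infty$. Fix $x>0$. We separate the individuals who leave before $x$ from the others.

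\medskip
\noindent\emph{Step 1: Splitting the sample.}
Let $f$ depend on $t$ alone. By \eqref{eq:xi}, $\xi_l$ vanishes except after a censoring with $Y=2$, when it becomes $\rho\{f(T_l)-f(\tau)\}/2$. This recovers the formula of Stute and Wang (1994). Applied to group~2, it shows that $\hat\phi(t)=\tilde P_2\chi(t,\cdot)$ satisfies $|\hat\phi|\le2$.

Let $\tilde P^>$ be computed from the subsample $R(x)$, and put $\hat S_x=v(x)Y(x)/n_1$. In this subsample, $v$ and $\rho$ are replaced by $v/v(x)$ and $\rho/\rho(x)$. Since $0\le\rho(x)-1\le1/(Y(x)-1)$, formula \eqref{eq:rep} gives, for $Y(x)\ge2$,
\begin{equation}\label{eq:split}
\tilde P_1f=\int_{\{d\le x\}}f\,d\hat F_1+\hat S_x\tilde P^>f+O\big(\|f\|_\infty/Y(x)\big).
\end{equation}
This is first obtained for $f(\tau)=0$. It extends to all bounded $f$ because it is exact for constants.

For a bounded function $\phi$, let $\bar\phi_x=\E[\phi(T)\mid D>x]$. Let $\phi^x$ equal $\phi$ on $\{d\le x\}$ and $\bar\phi_x$ elsewhere. Applying \eqref{eq:split} to $\hat\phi-\hat\phi^x$ gives
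\[
\bar\theta=\tilde P_1\hat\phi=\tilde P_1\hat\phi^x+\hat S_x\,\epsilon_n+O_p(1/n_1),\qquad\epsilon_n=\tilde P^>\hat\phi-\bar{\hat\phi}_x .
\]
Given $R(x)$, the subsample is randomly censored and satisfies (1.1), and its event times have the law of $T$ given $D>x$. By \eqref{eq:lln}, both terms of $\epsilon_n$ tend to $\E[\chi(T_1,T_2)\mid D_1>x]$, so $\epsilon_n=o_p(1)$.

A function that is constant in $t$ on $\{d>x\}$ has an envelope that vanishes for $s\ge x$. We use this three times. First, \eqref{eq:split} and Lemma~\ref{lem}(a) for $1\{d>x\}$ give $\hat S_x=\bar S(x)+O_p(n_1^{-1/2})$. Second, the argument for \eqref{eq:two} bounds the second moment of $\D_1(\hat\phi^x-\phi_1^x)$ on $\cE_1\cap\cE_2$ by $c_Le^x\E\pi_2/n_1=o(1/n_1)$. Third, Lemma~\ref{lem}(b) applies to $\phi_1^x$; call its summands $\psi_i^x$. Together, these give
\begin{equation}\label{eq:anti}
\bar\theta=\frac1{n_1}\sum_{i\notin R(x)}\psi_i^x+\Theta_n+o_p(n_1^{-1/2}),
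\end{equation}
where $\Theta_n=P_1\hat\phi^x+\bar S(x)\epsilon_n+n_1^{-1}\sum_{i\in R(x)}\psi_i^x$. The variable $\Theta_n$ depends only on the second sample, the set $R(x)$ and the variables of its members.

\medskip
\noindent\emph{Step 2: Anti-concentration.}
Given these quantities, the summands in \eqref{eq:anti} are bounded and i.i.d.\ with the law of $\psi^x$ given $D\wedge V\le x$. Their number, divided by $n_1$, tends to $P(D\wedge V\le x)$. By the central limit theorem, for every $y>0$,
\[
\limsup P(\sqrt{n_1}\,|\bar\theta-\theta|\le y)\le\frac{y+1}{\varsigma_x},\qquad
\varsigma_x^2=P(D\wedge V\le x)\var(\psi^x\mid D\wedge V\le x).
\]
It remains to show that $\varsigma_x\to\infty$. Let $\psi$ be the summand formed from $\phi_1$, which is finite because $D<\infty$. Since $1-\int_0^\infty e^s\,dM=\delta e^D$,
\[
\psi=\delta e^D\phi_1(T)+\int_0^\infty e^s\,\E[\phi_1(T)\mid D>s]\,dM(s)-\theta .
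\]
The functions $\phi_1$ and $\phi_1^x$ have the same mean and, for $s\le x$, the same conditional mean given $D>s$. Hence $\psi^x=\psi$ on $\{D\wedge V\le x\}$. The isometry, applied given $T$, yields $\E\psi^2=\var\phi_1(T)+\sigma_1^2=\infty$. With primes denoting an independent copy, monotone convergence gives
\[
\varsigma_x^2\ge\tfrac12\E[(\psi-\psi')^2;\ D\wedge V\le x,\ D'\wedge V'\le x]\longrightarrow\tfrac12\E(\psi-\psi')^2=\infty .
\]

\medskip
\noindent\emph{Part (ii).} Sufficiency is Theorem~\ref{thm:main}(iii). For necessity, let the hazard ratio lie in $[1/a,a]$ on $[t_0,\infty)$, and let $t\ge t_0$. Given $T_1>t$, the variable $\eta=\Lambda_1(T_1)-\Lambda_1(t)$ is standard exponential, and
\[
e^{-a\eta}\le S_2(T_1)/S_2(t)\le e^{-\eta/a}.
\]
The ratio therefore exceeds $2/3$, and falls below $1/3$, with conditional probabilities bounded below uniformly in $t$. As $\phi_1=1-S_2$, we obtain $\var(\phi_1(T_1)\mid T_1>t)\ge c'S_2(t)^2$ for some $c'>0$. Moreover,
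\[
\E[1/G_1(T_1^\circ)]=1+\int S_1S_2^2\,d\nu_1,
\]
and $\nu_1[0,t_0)<\infty$ by (1.1). The same holds with the groups exchanged. Since $A$ is bounded, failure of \eqref{T} implies $\sigma_1^2+\sigma_2^2=\infty$, and (i) applies. \qed

\section{Calculations for the exponential and Weibull settings}
\label{app:ex}

\emph{Exponential setting.}
Here $x_j=n_j^{\gamma/(1+\gamma)}$, and $T_j^\circ$ is exponential with rate $3$. Thus
\[
\E\min\{x_j,1/G_j(T_j^\circ)\}=1+\int_1^{x_j}y^{-3/\gamma}\,dy,
\]
which gives the stated threshold and rates.

Now let $\gamma>3$ and let the hazard rate of $T_1$ take values in $[1,2]$, with the covariate distributions, $S_2$, $G_1$ and $G_2$ fixed. Then $r_{n_1n_2}$ is no larger than for the hazard rate $1$. The constants in Lemma~\ref{lem}(a) do not depend on the distribution, and $\beta_0$ is bounded over this class. Also, the solution of the linear equation \eqref{eq:gee} satisfies $\hat\beta-\beta_0=\hat\Sigma^{-1}U(\beta_0)$, where $\hat\Sigma$ is the empirical design matrix. Hence the rate $N^{-2/(1+\gamma)}=N^{-2(1-\pi)}$ holds uniformly over the class.

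For the lower bound, let the covariates be independent of the event times, so that $\beta_0=(\theta,0,\dots,0)^\top$. Define $t_n$ by $n_1e^{-(1+\gamma)t_n}=1/2$. Compare the hazard rate $1$ for $T_1$ with the hazard rate $1+1\{t>t_n\}$. The two values of $\theta$ differ by $e^{-2t_n}(1/2-1/3)$. The two data sets can be coupled to coincide unless some $X_{1i}$ exceeds $t_n$, which has probability at most $1/2$. Under one of the two laws, any estimator therefore errs by at least $(2n_1)^{-2/(1+\gamma)}/12$ with probability at least $1/4$.

\medskip
\noindent\emph{Weibull settings.}
The covariates of DSS have moments of all orders and nonsingular covariance matrices, so Assumption~\ref{ass} holds. In Scenarios i--iii, $T_2$ is conditionally Weibull with shape $3$ and bounded scale, and so has all exponential moments. Since $T_j^\circ\le T_2$, the Cauchy-Schwarz inequality gives \eqref{T}.

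In Scenario iv, $T_j=\exp(\zeta_j+\zeta_j')\eta_j$. Here $\zeta_j$ is nondegenerate normal, $|\zeta_j'|\le1$, and $\eta_j$ is a Weibull variable independent of both. For large $t$ and suitable constants $c_1,c_2>0$,
\[
P(t<T_j\le1.5\,t)\ge c_1P(|\zeta_j-\log t|\le1)\ge\exp(-c_2\log^2t).
\]
Writing the variance as half the mean squared difference of two independent copies gives
\[
S_1(t)\var(\phi_1(T_1)\mid T_1>t)\ge P(t<T_1\le2t)\,P(T_1>3t)\,P(2t<T_2\le3t)^2 .
\]
The right-hand side is at least $\exp(-c_3\log^2t)$ for large $t$. Its integral against $\nu_1(dt)=\gamma e^{\gamma t}\,dt$ diverges for every censoring rate $\gamma>0$. Hence $\sigma_1^2=\infty$. By Theorem~\ref{thm:conv}(i), $\sqrt N\,U(\beta_0)=\hat\Sigma\sqrt N(\hat\beta-\beta_0)$ is not tight.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Akritas, M.\,G. (2000). The central limit theorem under censoring. \emph{Bernoulli} 6, 1109--1120.
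\item Bickel, P.\,J. and Freedman, D.\,A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Dobler, D. (2019). Bootstrapping the Kaplan-Meier estimator on the whole line. \emph{Ann. Inst. Statist. Math.} 71, 213--246.
\item Dobler, D. and Pauly, M. (2018). Bootstrap- and permutation-based inference for the Mann-Whitney effect for right-censored and tied data. \emph{TEST} 27, 639--658.
\item Dobler, D., Schenk, A. and Schmid, M. (2026). Estimating conditional Mann-Whitney effects using pseudo-observation-based regression. arXiv:2601.15880.
\item Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4, 831--853.
\item Fang, X., Cao, Z., Mao, L. and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.
\item Fern\'andez, T. and Rivera, N. (2020). Kaplan-Meier V- and U-statistics. \emph{Electron. J. Stat.} 14, 1872--1916.
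\item Gill, R.\,D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.
\item Graw, F., Gerds, T.\,A. and Schumacher, M. (2009). On pseudo-values for regression analysis in competing risks models. \emph{Lifetime Data Anal.} 15, 241--255.
\item Huang, Z., Shao, L., Guo, Y., Lu, Y., Tu, X.\,M., Feng, C. and Lin, T. (2026). Win-ratio regression for prioritized composite outcomes in observational studies: doubly robust and efficient estimation with future-score correction. arXiv:2608.10728.
\item Jacobsen, M. and Martinussen, T. (2016). A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. \emph{Scand. J. Stat.} 43, 845--862.
\item Mack, S., Overgaard, M. and Dobler, D. (2025). Bootstrap-based inference for pseudo-value regression models. Preprint.
\item Overgaard, M. (2025). A comparison of Kaplan-Meier-based inverse probability of censoring weighted regression methods. arXiv:2412.07495.
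\item Overgaard, M., Parner, E.\,T. and Pedersen, J. (2017). Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Ann. Statist.} 45, 1988--2015.
\item Robins, J.\,M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
\item Satten, G.\,A. and Datta, S. (2001). The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average. \emph{Amer. Statist.} 55, 207--210.
\item Stute, W. (1996). Distributional convergence under random censorship when covariables are present. \emph{Scand. J. Stat.} 23, 461--471.
\item Stute, W. and Wang, J.-L. (1994). The jackknife estimate of a Kaplan-Meier integral. \emph{Biometrika} 81, 602--606.
\item Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. \emph{Statist. Probab. Lett.} 7, 311--314.
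\end{list}

\end{document}
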